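\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Screen}{\mathsf{Screen}}
\newcommand{\Offset}{\mathsf{Offset}}
\DeclareMathOperator{\rank}{rank}

\title{Reward Selection beyond Gaussian Noise:\\ A Tight Bound on the Price of an Unknown Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ boxes holds a non-negative reward, drawn i.i.d.\ from an unknown distribution $\D$, and emits one observation through its own known noisy channel. How well can one choose without knowing $\D$, compared to the optimal policy that knows it? For Gaussian noise, Azizzadenesheli, Dang, Mehta, Psomas and Zhang rule out the natural policies, and give a guarantee when enough boxes have small noise.

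We settle the question for the class of all \emph{monotone} channels, those for which a higher observation is better news. The class includes Gaussian and Laplace noise, click counts, and pass/fail tests, in any combination. The best possible approximation ratio is $\Theta(\log^3 n/\log\log n)$. The upper bound assumes nothing about the size of the noise, needs only that $\D$ has a mean, and holds under every feasibility constraint and with arbitrary known bids. The lower bound holds for choosing one box from binary observations. Without monotonicity the ratio is $\Theta(n)$, even for i.i.d.\ symmetric unimodal noise. For choosing one box under additive log-concave noise, we show that subtracting a fixed offset from each observation gives an $O(\log n)$ approximation, and that no policy beats $\Omega(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

You must pick one of $n$ boxes. The rewards $X_1,\dots,X_n$ inside them are independent samples from a distribution $\D$ that you do not know, and all you see of box $i$ is a noisy observation $Y_i$. You do know how each observation was produced, and some are far more reliable than others. An ad platform is in this position when it compares an ad with a million impressions, an ad with ten, and an ad that has only been scored by a classifier. A \emph{clairvoyant} policy, which knows $\D$, ranks the boxes by $\E[X_i\mid Y_i]$. We ask what fraction of its reward can be secured without $\D$.

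The problem goes back to Bax et al.~\cite{bax}, who take $Y_i=X_i+\mathcal N(0,\sigma_i^2)$. In that model, Azizzadenesheli et al.~\cite{adm} show that choosing the largest $Y_i$ can lose a factor $\Omega(n)$, and that discounting linearly in $\sigma_i$ can lose an unbounded factor even for distributions with monotone hazard rate. They also give a policy that competes with $\E[\max_i X_i]$ when enough of the $\sigma_i$ are small relative to $\D$. Some such condition is needed for that benchmark. The clairvoyant policy, however, is a meaningful benchmark at every noise level, and for observations of every kind.

A footnote in~\cite{adm} points to the property that matters. Under Gaussian noise $\E[X_i\mid Y_i=y]$ increases with $y$ whatever $\D$ is, while under other noise it need not. Monotonicity tells us how to compare two observations from the \emph{same} channel. It says nothing about comparing observations from \emph{different} channels, and here every box may have its own. Is monotonicity enough for a non-trivial guarantee? If so, what exactly does ignorance of $\D$ cost?

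\subsection{Our contribution}

Our main result is that monotonicity is enough, and that the cost is
\[
\Theta\!\left(\frac{\log^3 n}{\log\log n}\right).
\]
The table summarizes what we prove. Each entry is the best worst-case ratio between the reward of the clairvoyant policy and that of a policy that does not know $\D$.

\begin{center}
\begin{tabular}{lll}
\hline
Channels & Lower bound & Upper bound\\
\hline
Arbitrary & $\Omega(n)$ (Thm.~\ref{thm:nonmono}) & $n$ (pick any box)\\
Monotone & $\Omega(\log^3 n/\log\log n)$ (Thm.~\ref{thm:lower}) & $O(\log^3 n/\log\log n)$ (Thm.~\ref{thm:upper})\\
Additive log-concave & $\Omega(\log n/\log\log n)$ (Thm.~\ref{thm:laplace}) & $O(\log n)$ (Thm.~\ref{thm:offset})\\
\hline
\end{tabular}
\end{center}

The upper bound for monotone channels is not limited to choosing one box. It holds for maximizing $\sum_i w_iX_i$ over any finite set of non-negative vectors $w$. This covers ads with bids, multiple slots, matchings, and arbitrary set systems. Since the lower bound uses a single choice, no constraint is asymptotically harder than choosing one box.

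The ratio is the product of two losses. The first is a factor $\log n$, and comes from not knowing how large the valuable rewards are. These may be so rare that the observations almost never reveal them, so a policy has to hedge between channels that are sensitive at different heights. The second is a factor $\log^2 n/\log\log n$, and comes from not knowing how often \emph{worthless} rewards produce impressive observations. This depends on the bulk of $\D$, and has to be learned from one observation per channel. In Section~\ref{sec:lower} we build an instance in which the two losses multiply.

In Section~\ref{sec:upper} we match this with a policy called $\Screen$. It does not try to estimate $\D$, which may not even be identifiable. It lists crude models of $\D$, each described by $O(\log n/\log\log n)$ quantiles, and lets each model propose thresholds for the boxes. It discards the proposals that raise too many false alarms on a sample of the boxes, and runs the most optimistic survivor on the others. A survivor may still be wrong about $O(\log^2 n/\log\log n)$ boxes. A linear program that spreads its weight over many boxes limits the damage, under any constraint.

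$\Screen$ is an information-theoretic construction, and we make no claim about its running time. For additive log-concave noise, Section~\ref{sec:offset} gives a much simpler policy with a better ratio: choose the largest $Y_i-t_i$, where the offsets $t_i$ are fixed in advance. In particular, it is an $O(\log n)$ approximation in the Gaussian model of~\cite{adm}, for all $\D$ and all positive $\sigma_i$. For log-concave noise our two bounds differ by a factor $\log\log n$, and none of our lower bounds uses Gaussian noise.

\subsection{Related Work}

Besides~\cite{bax,adm}, the closest work is that of Mahdian, Mao and Wang~\cite{mmw}. They allow arbitrary known additive noise and adversarial rewards, and show that subtracting offsets approximates the optimal worst-case regret within a constant. Our policy $\Offset$ has their form, but its offsets depend on all the channels jointly, and its guarantee is multiplicative and holds for each $\D$ separately.

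Selection with an unknown prior is a classical subject in empirical Bayes statistics; see Gu and Koenker~\cite{gk} and Chen~\cite{chen}. Coey and Hung~\cite{ch} bound the additive regret of selecting a constant fraction of the boxes, under Gaussian noise of bounded variance, in terms of the error in estimating the prior. Such bounds do not give a multiplicative guarantee when the reward comes from rare values. Prophet inequalities with noisy observations are studied by Assaf, Goldstein and Samuel-Cahn~\cite{ags} for known distributions, and by Kim and Perchet~\cite{kp} for a linear reward model. Our benchmark is the usual one in prior-independent mechanism design~\cite{dry}.

Several of our tools have precedents. Giving each box its own false-alarm budget is $p$-value weighting~\cite{grw}, and learning such weights on held-out hypotheses appears in~\cite{ih}. Our audit tests one set for each pair of candidates, in the spirit of Yatracos~\cite{yat}. The grid in Lemma~\ref{lem:cover} is a one-dimensional random net~\cite{hw}, and the case split in Lemma~\ref{lem:exists} resembles the core--tail decomposition of Li and Yao~\cite{ly}. Hiding a set behind a random mixture is standard in detection problems~\cite{abdl}.

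\section{Preliminaries}\label{sec:prelim}

The rewards $X_1,\dots,X_n$ are i.i.d.\ from a distribution $\D$ on $[0,\infty)$ with finite mean. Box $i$ has a known \emph{channel} $P_i$: given the rewards, the observations $Y_i\in\R$ are independent, with $Y_i\sim P_i(\cdot\mid X_i)$. We set $L=\lceil\log_2 n\rceil$, and write $z(S)=\sum_{i\in S}z_i$ for a vector $z$. All asymptotic notation hides absolute constants.

\paragraph{Policies and expected rewards}
We are given a finite set $W\subset\R^n_{\ge0}$ of feasible vectors. A policy $A$ maps the observations to a distribution over $W$, and we write $w^A(y)$ for the mean of that distribution. Its reward is $R_A(\D)=\E\sum_i w_i^A(Y)X_i$. A policy may depend on $W$ and on the channels, but not on $\D$, unless we call it clairvoyant. The optimal clairvoyant policy earns
\[
R_{\Opt}(\D)=\E\Big[\max_{w\in W}\sum_i w_i\,\E[X_i\mid Y_i]\Big].
\]
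\emph{Single choice} means $W=\{e_1,\dots,e_n\}$. We assume this in every section except Section~\ref{sec:upper}. In general, let $b_i=\max_{w\in W}w_i$, and scale $W$ so that $\max_i b_i=1$.

\paragraph{Response curves}
The \emph{response curve} of $A$ under $\D$ is
\[
G_A(x)=\sum_i\E\big[w_i^A(Y)\mid X_i=x\big].
\]
In the $i$-th term, $X_i$ is set to $x$ and the other rewards are drawn from $\D$, so the curve is defined for every $x\geq 0$. We have $0\le G_A\le n$ and
\begin{equation}\label{eq:response}
R_A(\D)=\int x\,G_A(x)\,d\D(x).
\end{equation}
For single choice we also have $\int G_A\,d\D=1$.

\paragraph{Formalizing monotone noise}
A \emph{ray} is an upward-closed subset of $\R$, or of $[0,\infty)$; it may be empty. Any two rays are nested, so a finite non-empty family of rays has a largest and a smallest member.

\begin{definition}[Monotone channel]\label{def:mono}
A channel $P$ is monotone if (i) $P(T\mid x)$ is non-decreasing in $x$ for every ray $T$, and (ii) for every $\D$, the posterior mean $\E[X\mid Y=y]$ has a non-decreasing version.
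\end{definition}

Both conditions hold if the channel has densities with the monotone likelihood ratio property, $f(y'\mid x')f(y\mid x)\ge f(y'\mid x)f(y\mid x')$ for $x<x'$ and $y<y'$~\cite{kr,milgrom}. Examples are additive noise with a log-concave density, binomial and Poisson counts, and binary observations for which $\Pr[Y=1\mid x]$ is non-decreasing in $x$. A noiseless channel is also monotone.

We call a policy $\pi$, clairvoyant or not, \emph{monotone} if $w_i^\pi(y)$ is non-decreasing in $y_i$ for all $i$ and $y_{-i}$.

\subsection{Technical Lemmas}\label{sec:tech}

The three lemmas below are proved in Appendix~\ref{app}. The first lets us replace the optimal policy by a family of thresholds.

\begin{lemma}\label{lem:mono}
Suppose that the channels are monotone. Then $R_{\Opt}(\D)$ is the supremum of $R_\pi(\D)$ over monotone $\pi$. For every monotone $\pi$ and box $i$ there is a random ray $T_i$, determined by $Y_{-i}$ and independent randomness, with $w_i^\pi(Y)=b_i\Pr[Y_i\in T_i\mid Y]$. Consequently $G_\pi(x)=\sum_i b_i\,\E[P_i(T_i\mid x)]$, which is non-decreasing in $x$.
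\end{lemma}

All our lower bounds add a rare high value to an almost worthless distribution.

\begin{lemma}\label{lem:spike}
Consider single choice, and let $p=n^{-4}$. Let $\D^0$ be supported on $[0,\xi]$, with mass at least $p$ at $0$. Obtain $\D$ by moving mass $p$ from $0$ to a value $v>\xi$. If $G_A^0$ is the response curve of $A$ under $\D^0$, then
\[
pv\,(G_A^0(v)-n^{-2})\le R_A(\D)\le \xi+pv\,(G_A^0(v)+n^{-2}).
\]
\end{lemma}

To handle a general $W$, define
\[
\K=\{u\in[0,1]^n:\text{ some }w\in\operatorname{conv}(W)\text{ has }w_i\ge b_iu_i\text{ for all }i\}.
\]
This set is compact, convex and downward closed, and contains every $e_i$. A policy can \emph{implement} any $u\in\K$, meaning that it outputs a random $w\in W$ with $\E w_i\ge b_iu_i$. For $Z\subseteq[n]$ let $\rank(Z)=\max_{u\in\K}u(Z)$; this function is monotone and subadditive. For an integer $M\ge1$, fix a maximizer $u^M(Z)$ of $u(Z)$ over $\{u\in\K:\|u\|_\infty\le1/M\}$. The cap $1/M$ ensures that every subset containing most of $Z$ gets its share.

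\begin{lemma}\label{lem:cap}
If $|Z|\le M$, then $u_i^M(Z)=1/M$ for all $i\in Z$. For all $Z'\subseteq Z$,
\[
\sum_{i\in Z'}u_i^M(Z)\ge\frac{\rank(Z')}{M}-\frac{|Z\setminus Z'|}{M^2}.
\]
\end{lemma}

\section{Negative results for non-monotone noise}

Picking a fixed box earns $\E[\D]\ge\E[\max_iX_i]/n$. Without monotonicity, nothing better is possible.

\begin{theorem}\label{thm:nonmono}
For every $n\geq3$ there is a symmetric unimodal noise density such that, when $Y_i=X_i+\epsilon_i$ with i.i.d.\ noise, every policy $A$ has $R_A(\D)\le O(1/n)\,R_{\Opt}(\D)$ for some $\D$ with positive mean.
\end{theorem}

\begin{proof}
Let $\epsilon_i$ be uniform on $[-1/n,1/n]$ with probability $1/2$, and have density $e^{-|y|}/2$ otherwise. Apply Lemma~\ref{lem:spike} with $\D^0$ the point mass at $0$ and $v\in[1,2]$.

A clairvoyant policy can pick a box with $|Y_i-v|\le1/n$. A box with reward $v$ lands in this window with probability at least $1/2$, and a box with reward $0$ with probability at most $1/(2n)$. This policy therefore has $G^0(v)\ge n/4$.

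Now draw $v$ uniformly from $[1,2]$. The density of $v+\epsilon_i$ is at most $\frac12\one[0\le y\le3]+\frac14e^{2-|y|}\le48\cdot\frac14e^{-|y|}$, which is at most $48$ times the density of $\epsilon_i$. Setting $X_i=v$ thus multiplies the probability that $A$ picks $i$ by at most $48$. Summing over $i$ gives $\E_v[G_A^0(v)]\le48$, so some $v$ has $G_A^0(v)\le48$.
\end{proof}

\section{Negative results for monotone noise}\label{sec:lower}

\subsection{Warm-up: Negative results for Laplace noise}

We first isolate the cost of not knowing the height of the valuable rewards.

\begin{theorem}\label{thm:laplace}
For all large $n$ there are scales $\sigma_1,\dots,\sigma_n$ such that, under additive Laplace noise with these scales, every policy $A$ has $R_A(\D)\le O(\log\log n/\log n)\,R_{\Opt}(\D)$ for some $\D$ with positive mean.
\end{theorem}

\begin{proof}
Let $J$ be the largest integer with $J^{J+1}\le n$, so $J=\Theta(\log n/\log\log n)$. For $j\in[J]$, class $j$ has $n_j=J^j$ boxes of scale $n^j$. The remaining boxes have scale $n^{J+1}$. When all rewards are $0$, there is a class $j$ that $A$ picks with probability at most $1/J$. Apply Lemma~\ref{lem:spike} with $\D^0$ the point mass at $0$ and $v=n^j\ln n_j$.

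A clairvoyant policy can pick a box of class $j$ with $Y_i\ge v$. This event has probability $1/2$ if $X_i=v$, and $1/(2n_j)$ if $X_i=0$. Hence this policy has $G^0(v)\ge n_j/4$.

Setting $X_i=v$ multiplies the probability that $A$ picks $i$ by at most $e^{v/\sigma_i}$. This factor is $n_j$ in class $j$, and at most $e$ for boxes of larger scale. There are at most $2n_j/J$ boxes of smaller scale. So $G_A^0(v)\le n_j/J+e+2n_j/J\le6n_j/J$.
\end{proof}

\subsection{Negative results for binary observations}

\begin{theorem}\label{thm:lower}
For all large $n$ there are monotone channels with outputs in $\{0,1\}$ such that, for every policy $A$, some $\D$ on $[0,2]$ with positive mean has
\[
R_A(\D)\le O\!\left(\frac{\log\log n}{\log^3n}\right)R_{\Opt}(\D).
\]
\end{theorem}

We group the boxes into cells, and say that a box \emph{fires} if $Y_i=1$. The bulk of $\D$ will silence the false alarms in $d$ hidden cells, and leave all the other false-alarm rates unchanged. A cell normally raises about $h$ false alarms, which is few enough that many cells are silent by chance. The clairvoyant policy gains a factor $dh$ by knowing the hidden cells. It gains another factor $J$ by knowing the height of the valuable reward.

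\paragraph{The channels}
Let
\[
B=L^2,\quad d=\Big\lfloor\frac{\ln n}{20\ln B}\Big\rfloor,\quad J=\Big\lfloor\frac{\log_2n}{10}\Big\rfloor,\quad K=\lfloor n^{1/10}\rfloor,\quad h=\Big\lfloor\frac{\ln K}{8}\Big\rfloor,\quad N=JK.
\]
Then $B^{2d}\le n^{1/10}$ and $Jdh=\Theta(\log^3n/\log\log n)$. For $j\in[J]$ let $\rho_j=2^{-j}/\lceil n^{1/5}\rceil$ and $v_j=1+j/J$.

There is a cell $(l,c)$ for each $l\in[d]$ and $c\in[N]$. Its \emph{class} is $j=\lceil c/K\rceil$, and it contains $h/\rho_j$ boxes. This uses $n^{2/5+o(1)}$ boxes. The other boxes never fire.

For $a\in[2d]$ and $0\le k\le N$, let $z(a,k)=n^{-6}(a(N+1)+k)$. These points lie in $(0,n^{-5}]$ and increase lexicographically in $(a,k)$. A box with reward $x$, in a cell $(l,c)$ of class $j$, fires surely if $x\ge v_j$. Otherwise it fires with probability
\[
\rho_j\Big(B^{2l-1}\,\one[x\ge z(2l-1,c)]+B^{2l}\,\one[x\ge z(2l,N+1-c)]\Big).
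\]
This is at most $2\rho_jB^{2d}\le1$ and is non-decreasing in $x$, so the channels are monotone.

\paragraph{The distributions}
Choose a class $j$ and, for each $l\in[d]$, a \emph{hidden cell} $(l,c_l)$ of class $j$. For each $l$, the distribution $\D^0$ has mass $B^{-(2l-1)}$ at $z(2l-1,c_l-1)$ and mass $B^{-2l}$ at $z(2l,N-c_l)$. Its remaining mass is at $0$. We obtain $\D$ from Lemma~\ref{lem:spike}, with $v=v_j$ and $\xi=n^{-5}$.

Consider a box in cell $(l,c)$. The atom of mass $B^{-(2l-1)}$ reaches its first threshold exactly when $c<c_l$. The atom of mass $B^{-2l}$ reaches its second threshold exactly when $c>c_l$. So if the box has class $j'$, it fires under $\D^0$ with probability
\begin{equation}\label{eq:rates}
\rho_{j'}\big(\varepsilon_l+\one[c\ne c_l]\big),\qquad\text{where }\ \varepsilon_l=B^{2l-1}\sum_{a=2l}^{2d}B^{-a}+B^{2l}\sum_{a=2l+1}^{2d}B^{-a}\le\frac4B.
\end{equation}
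Note that $\varepsilon_l$ does not depend on the hidden cells.

\begin{lemma}\label{lem:optlarge}
For every choice of $j$ and of the hidden cells, $R_{\Opt}(\D)\ge p\,dh/(3\rho_j)$.
\end{lemma}

\begin{proof}
Pick a box that fires in a hidden cell, if there is one. By~\eqref{eq:rates}, the expected number of such boxes under $\D^0$ is at most $4dh/B\le1/2$. Each of the $dh/\rho_j$ boxes in hidden cells fires surely when its reward is $v_j$, and is then picked with probability at least $1/2$. Now apply Lemma~\ref{lem:spike}.
\end{proof}

Let $P_0$ be the product distribution of the observations when no cell is hidden. That is, a box in a cell $(l,c)$ of class $j'$ fires with probability $\rho_{j'}(1+\varepsilon_l)$.

\begin{lemma}\label{lem:hide}
Fix a class $j$ and a box $i$. Choose the hidden cells independently and uniformly within class $j$, and draw the rewards from $\D^0$. Then every function $\varphi$ of $Y_{-i}$ with values in $[0,1]$ has $\E[\varphi]\le e\,\E_{P_0}[\varphi]+n^{-2}$.
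\end{lemma}

\begin{proof}
Let $\Lambda_{l,c}$ be the likelihood ratio of ``hidden'' against ``not hidden'' for the boxes of cell $(l,c)$ other than $i$. A box that fires contributes a factor at most $1$, and any other box a factor at most $1+2\rho_j$. Hence $0\le\Lambda_{l,c}\le e^{2h}\le K^{1/4}$. Under $P_0$ these variables are independent and have mean $1$. The density of $Y_{-i}$ with respect to $P_0$ is
\[
\prod_{l=1}^d\Big(\frac1K\sum_{c:\,\lceil c/K\rceil=j}\Lambda_{l,c}\Big).
\]
By Hoeffding's inequality, each factor exceeds $1+1/d$ with $P_0$-probability at most $\exp(-2\sqrt K/d^2)$. If none does, the density is at most $e$. The density is always at most $K^{d/4}$, so the remaining outcomes contribute at most $dK^{d/4}\exp(-2\sqrt K/d^2)\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q_{j'}$ be the probability that $A$ picks a box of class $j'$ under $P_0$. We have
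\[
\sum_{j=1}^J\rho_j\sum_{j'\le j}\frac{q_{j'}}{\rho_{j'}}=\sum_{j'}q_{j'}\sum_{j\ge j'}2^{j'-j}\le2.
\]
So some $j$ has $\sum_{j'\le j}q_{j'}/\rho_{j'}\le2/(J\rho_j)$. Fix this $j$, and choose the hidden cells at random.

Compare the distribution of $Y_i$ given $X_i=v_j$ with its distribution under $P_0$. The likelihood ratio is at most $1/\rho_{j'}$ if box $i$ has class $j'\le j$. For all other boxes it is at most $2B^{2d}\le2n^{1/10}$. By Lemma~\ref{lem:hide},
\[
\E[G_A^0(v_j)]\le e\Big(\frac2{J\rho_j}+2n^{1/10}\Big)+\frac1n\le\frac6{J\rho_j},
\]
where we used $1/\rho_j\ge n^{1/5}$. By Lemma~\ref{lem:spike}, some choice of hidden cells has $R_A(\D)\le13p/(J\rho_j)$. Together with Lemma~\ref{lem:optlarge}, this gives $R_{\Opt}(\D)/R_A(\D)\ge Jdh/39$.
\end{proof}

\section{A screening policy for monotone noise}\label{sec:upper}

In this section $W$ is arbitrary.

\begin{theorem}\label{thm:upper}
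For all $n\geq 3$, all monotone channels and all $W$, there is a policy $\Screen$ such that, for every $\D$,
\[
R_{\Screen}(\D)\ge\Omega\!\left(\frac{\log\log n}{\log^3n}\right)R_{\Opt}(\D).
\]
More strongly, for every $\D$, every monotone $\pi$ and every $x\ge0$, we have $G_{\Screen}(x)\ge\Omega(\log\log n/\log^3n)\,G_\pi(x)$.
\end{theorem}

The first claim follows from the second by~\eqref{eq:response} and Lemma~\ref{lem:mono}. A fixed $w\in W$ with a coordinate equal to $1$ has a response curve that is at least $1$. Since $G_\pi\le n$, this handles bounded $n$, and we assume from now on that $n$ is large.

\subsection{The policy}

We use the following parameters, which are unrelated to those of Section~\ref{sec:lower}:
\[
\lambda=L^{1/3},\quad d=\Big\lceil\frac{\ln n}{\ln\lambda}\Big\rceil,\quad H=3d\ln(nL+1),\quad\kappa=10^{-8},\quad\Gamma=\{1,2^{-1},\dots,2^{-L}\}.
\]
Thus $H=\Theta(\log^2n/\log\log n)$. We will lose a factor $O(LH)$.

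\paragraph{Models}
Let $p_i(x,y)=P_i([y,\infty)\mid x)$. This is non-decreasing in $x$ and non-increasing in $y$. For a non-empty ray $I\subseteq[0,\infty)$, let $p_i(I,y)=\inf_{x\in I}p_i(x,y)$. The observation of box $i$ defines $L$ rays,
\[
I_{i,k}=\{x\ge0:p_i(x,Y_i)>2^{-k}\},\qquad k\in[L].
\]
Given a set $S_0$ of boxes, the \emph{grid} consists of $[0,\infty)$ and the non-empty rays $I_{i,k}$ with $i\in S_0$. A \emph{model} is a tuple $\theta=(\theta_1,\dots,\theta_d)$ of rays from the grid. The set $\Theta$ of models has size at most $(nL+1)^d=e^{H/3}$. Informally, $\theta$ guesses that the upper $\lambda^{-l}$-quantile of $\D$ is the left end of $\theta_l$.

With $\mu_l=\lambda^{1-l}-\lambda^{-l}$, define
\[
q_i^\theta(y)=\sum_{l=1}^d\mu_l\,p_i(\theta_l,y)\in[0,1],\qquad q_i^\theta(T)=\sup_{y\in T}q_i^\theta(y)\ \text{ for a ray }T,
\]
where $q_i^\theta(\emptyset)=0$. This is the model's estimate of the true rate $r_i(T)=\Pr[Y_i\in T]$.

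\paragraph{Screens}
Let $U=[n]\setminus S_0$. A \emph{screen} is a triple $s=(\theta,\rho,M)$, consisting of a model, budgets $\rho\in(\Gamma\cup\{0\})^U$, and a positive integer $M\le85H$. There are finitely many screens. Define the rays
\[
F_i^\theta(t)=\{y:q_i^\theta(y)\le t\}\ \text{ for }t\in\Gamma,\qquad F_i^\theta(0)=\emptyset.
\]
When the screen is clear we write $F_i=F_i^\theta(\rho_i)$, and say that box $i$ \emph{fires} if $Y_i\in F_i$. Note that $q_i^\theta(F_i)\le\rho_i$.

To \emph{run} the screen on a set $S\subseteq U$, mark every box in $S$ that fires. In addition, mark each $i\in S$ independently with probability $\rho_i$. Then implement $u^M(Z)$, where $Z$ is the set of marked boxes.

The true marking probabilities depend on $\D$. Call $m\in[0,1]^S$ \emph{admissible} for $s$ if
\[
m_i\ge\rho_i\ \text{ for all }i\in S,\qquad\text{and}\qquad\sum_{i\in S}(m_i-33\lambda\rho_i)_+\le41H.
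\]
Write $Z\sim m$ for a set that contains each $i\in S$ independently with probability $m_i$. The \emph{guarantee} of the screen is
\[
g(s,S,x)=\inf_{m\text{ admissible}}\ \sum_{i\in S}b_i\,P_i(F_i\mid x)\ \E_{Z\sim m}\big[u_i^M(Z\cup\{i\})\big].
\]
It does not depend on $\D$, and it is non-decreasing in $x$. If the true marking probabilities are admissible, then running $s$ on $S$ has response at least $g(s,S,x)$ at $x$.

\paragraph{Audits}
For a screen $s$ and a model $\theta'$, let
\[
B(s,\theta')=\{i\in U:q_i^{\theta'}(F_i)>16\lambda\rho_i\}.
\]
These are the boxes that, according to $\theta'$, fire far more often than their budgets allow. The screen \emph{passes the audit} on $U\setminus S$ if, for every $\theta'\in\Theta$, at most $2\rho(B(s,\theta'))+3H$ boxes of $B(s,\theta')\setminus S$ fire.

\paragraph{The policy $\Screen$}
With probability $1/2$, output a fixed $w\in W$ that has a coordinate equal to $1$. Otherwise proceed as follows, breaking ties by a fixed rule.
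\begin{enumerate}
\item Put each box in $S_0$ independently with probability $1/2$, and build $\Theta$. Draw $j$ uniformly from $\{0,\dots,L\}$, and set the target $\tau=\kappa2^j/H$.
\item For each $\theta\in\Theta$, \emph{nominate} the screen $s_\theta$ with model $\theta$ for which the ray
\[
\{x\ge0:\Pr\nolimits_{S}[g(s_\theta,S,x)\ge\tau]\ge1/2\}
\]
is largest. The probability is over a uniformly random subset $S$ of $U$.
\item Draw a uniformly random subset $S$ of $U$, and audit the nominees on $U\setminus S$.
\item Among the nominees that pass, take the screen $s$ for which the ray $\{x\geq0:g(s,S,x)\ge\tau\}$ is largest, and run it on $S$. If no nominee passes, output any $w\in W$.
\end{enumerate}

\subsection{Analysis}

Fix $\D$. We show that some model is accurate (Lemma~\ref{lem:cover}), that an accurate model has a screen with a good guarantee (Lemma~\ref{lem:exists}), and that the guarantee of every nominee that passes the audit is valid (Lemma~\ref{lem:audit}).

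\begin{lemma}\label{lem:cover}
There are a model $\theta^*\in\Theta$ and numbers $\delta_i\ge0$, determined by $\D$, $S_0$ and $Y_{S_0}$, such that $\E[\delta(U)]\le d+2$ and, for every $i\in U$ and every ray $T$,
\begin{equation}\label{eq:cover}
q_i^{\theta^*}(T)/\lambda\le r_i(T)\le2q_i^{\theta^*}(T)+\delta_i.
\end{equation}
\end{lemma}

\begin{proof}
Write a sample of $\D$ as $X=Q(V)$, with $V$ uniform on $(0,1)$ and $Q$ non-increasing. Let $x_l=Q(\lambda^{-l})$. We have $X\le x_l$ when $V\in(\lambda^{-l},\lambda^{1-l}]$, an interval of length $\mu_l$. We have $X\ge x_l$ when $V\in(\lambda^{-l-1},\lambda^{-l}]$, an interval of length $\mu_l/\lambda$. Also $\lambda^{-d}\le1/n$. Since $r_i(y):=\Pr[Y_i\ge y]=\E[p_i(X,y)]$, it follows that
\begin{equation}\label{eq:quant}
\frac1\lambda\sum_l\mu_l\,p_i(x_l,y)\le r_i(y)\le\sum_l\mu_l\,p_i(x_l,y)+\frac1n.
\end{equation}
Let $\theta_l^*$ be the smallest ray of the grid that contains $x_l$. Then $p_i(\theta_l^*,y)\le p_i(x_l,y)$, so $q_i^{\theta^*}(y)\le\lambda r_i(y)$. Taking the supremum over $y\in T$ gives the first inequality in~\eqref{eq:cover}.

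Call box $i$ \emph{$l$-exceptional} if $x_l\in I_{i,k}\subsetneq\theta_l^*$ for some $k$. To count these boxes, fix all the observations. Sort the boxes by the smallest of their rays that contains $x_l$, using $[0,\infty)$ if there is none. An $l$-exceptional box comes before every member of $S_0$ in this order. As $S_0$ is a uniformly random set, the expected number of such boxes is at most $1$.

Suppose that box $i$ is not $l$-exceptional for any $l$. If $p_i(x_l,Y_i)>2^{-k}$ with $k\in[L]$, then $\theta_l^*\subseteq I_{i,k}$, and so $p_i(\theta_l^*,Y_i)\ge2^{-k}$. Hence $p_i(x_l,Y_i)\le2p_i(\theta_l^*,Y_i)+1/n$. By~\eqref{eq:quant},
\[
r_i(Y_i)\le2q_i^{\theta^*}(Y_i)+2/n.
\]
Now condition on $S_0$ and $Y_{S_0}$. For $i\in U$, let $\delta_i$ be $2/n$ plus the conditional probability that box $i$ is $l$-exceptional for some $l$. Then $\E[\delta(U)]\le d+2$. If $Y_i\in T$, then either box $i$ is exceptional or $r_i(Y_i)\le2q_i^{\theta^*}(T)+2/n$. The conditioning does not change the distribution of $Y_i$, and $\Pr[r_i(Y_i)\le t]\le t$ for all $t\geq0$. This gives the second inequality.
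\end{proof}

\begin{lemma}\label{lem:exists}
Fix $U$ and a model $\theta$ with $q_i^\theta(T)\le\lambda r_i(T)$ for all $i\in U$ and all rays $T$. Suppose that a monotone policy $\pi$ has $\sum_{i\in U}\E[w_i^\pi(Y)\mid X_i=x]\ge\gamma\ge2$. Then some screen $s$ with model $\theta$ has $\Pr_S[g(s,S,x)\ge\kappa\gamma/H]\ge1/2$.
\end{lemma}

\begin{proof}
In this proof $\theta$ is fixed, $Y$ is a fresh vector of observations, and sums range over $i\in U$. Let $v_i(T)=b_iP_i(T\mid x)\le1$. For the rays $T_i$ of Lemma~\ref{lem:mono}, we have $\sum_i\E[v_i(T_i)]\ge\gamma$.

Let the \emph{cost} $c_i(T)$ of a ray be the smallest element of $\Gamma$ that is at least $q_i^\theta(T)$. Then $T\subseteq F_i^\theta(c_i(T))$. For $\ell=0,\dots,L$, let $\eta_\ell=2^{-\ell}\gamma/L$. Let $\rho_i^\ell$ be the largest $t\in\Gamma\cup\{0\}$ with $v_i(F_i^\theta(t))\ge\eta_\ell t$, and write $F_i^\ell=F_i^\theta(\rho_i^\ell)$. By these definitions,
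\begin{equation}\label{eq:level}
v_i(T)\ge\eta_\ell\,c_i(T)\quad\Longrightarrow\quad c_i(T)\le\rho_i^\ell\ \text{ and }\ T\subseteq F_i^\ell.
\end{equation}

\emph{Case 1: $\sum_iv_i(F_i^0)\ge\gamma/4$.} Here a small total budget suffices. Take a minimal $U'\subseteq U$ with $\sum_{i\in U'}v_i(F_i^0)\ge\gamma/4$. This sum is at most $\gamma/4+1\le\gamma$. Let $\rho$ equal $\rho^0$ on $U'$ and $0$ elsewhere, so that $\rho(U)\le\gamma/\eta_0=L$. Let $M=\lceil84H\rceil+1$.

Every admissible $m$ has $m(S)\le33\lambda L+41H\le42H$. By Markov's inequality, $|Z\cup\{i\}|\le M$ with probability at least $1/2$. Lemma~\ref{lem:cap} then gives
\[
g(s,S,x)\ge\frac1{2M}\sum_{i\in U'\cap S}v_i(F_i^0).
\]
Since $S$ and $U\setminus S$ have the same distribution, the sum is at least $\gamma/8$ with probability at least $1/2$. In that event $g(s,S,x)\ge\gamma/(1360H)$.

\emph{Case 2: $\sum_iv_i(F_i^0)<\gamma/4$.} Split $\sum_i\E[v_i(T_i)]$ according to the ratio $\zeta_i=v_i(T_i)/c_i(T_i)$. We discard three kinds of outcomes.
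\begin{itemize}
\item Those with $\zeta_i\ge\eta_0$ contribute less than $\gamma/4$, by~\eqref{eq:level}.
\item Those with $\zeta_i<\eta_0$ and $c_i(T_i)=2^{-L}$ contribute at most $n2^{-L}\eta_0\le\gamma/L$.
\item Those with $\zeta_i<\eta_L$ contribute at most $n\eta_L\le\gamma/L$.
\end{itemize}
The other outcomes contribute at least $\gamma/2$. In each of them $\eta_\ell\le\zeta_i<2\eta_\ell$ for some $\ell\in[L]$, and $c_i(T_i)\le2q_i^\theta(T_i)\le2\lambda r_i(T_i)$. By~\eqref{eq:level} we also have $c_i(T_i)\le\rho_i^\ell$. Therefore
\begin{equation}\label{eq:sumlevels}
\frac\gamma2\le4\lambda\sum_{\ell=1}^L\eta_\ell\sum_i\E\big[\min\{r_i(T_i),\rho_i^\ell\}\big].
\end{equation}

Write each $Y_i$ as a non-increasing function of a variable $V_i$, where the $V_i$ are independent and uniform on $(0,1)$. For a fixed ray $T$, the event $Y_i\in T$ says that $V_i$ lies in an initial interval of length $r_i(T)$. Let $u_i(Y)=\Pr[Y_i\in T_i\mid Y]$. The vector $u(Y)$ lies in $\K$, because $b_iu_i(Y)=w_i^\pi(Y)$. Since $T_i$ is independent of $V_i$,
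\[
\sum_i\E\big[\min\{r_i(T_i),\rho_i^\ell\}\big]=\E\sum_iu_i(Y)\,\one[V_i\le\rho_i^\ell]\le\E\big[\rank(\{i\in U:V_i\le\rho_i^\ell\})\big]=:2f_\ell.
\]
So~\eqref{eq:sumlevels} gives $\sum_\ell\eta_\ell f_\ell\ge\gamma/(16\lambda)$. As $\sum_{\ell=1}^L(1/L+2^{-\ell/2})<4$, there is an $\ell$ for which $\eta=\eta_\ell$ and $f=f_\ell$ satisfy
\[
\eta f\ge\frac\gamma{64\lambda}\Big(\frac1L+2^{-\ell/2}\Big).
\]
In particular,
\begin{equation}\label{eq:etaf}
\eta f\ge\frac\gamma{64\lambda L},\qquad\eta f^2=\frac{(\eta f)^2}\eta\ge\frac{\gamma L}{(64\lambda)^2},\qquad f\ge\frac L{64\lambda}\ge1.
\end{equation}

Take $\rho=\rho^\ell$ and $M=\lceil82H/f\rceil\le85H$. By subadditivity of $\rank$ and the symmetry between $S$ and $U\setminus S$, with probability at least $1/2$ the set $S$ satisfies $\E[\rank(\{i\in S:V_i\le\rho_i\})]\ge f$. Fix such an $S$ and an admissible $m$, and let $m_i'=\min\{m_i,33\lambda\rho_i\}\ge\rho_i$. Draw $Z\sim m$, and obtain $Z'\sim m'$ by keeping each $i\in Z$ independently with probability $m_i'/m_i$. Then $\E[\rank(Z')]\ge f$ and $\E|Z\setminus Z'|\le41H$. By Lemma~\ref{lem:cap},
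\[
\sum_{i\in S}m_i'\,\E\big[u_i^M(Z\cup\{i\})\big]=\E\sum_{i\in Z'}u_i^M(Z)\ge\frac fM-\frac{41H}{M^2}\ge\frac f{2M}.
\]
Finally, $v_i(F_i^\ell)\ge\eta\rho_i\ge\eta m_i'/(33\lambda)$ and $M\le2\max\{1,82H/f\}$. Using~\eqref{eq:etaf} and $\lambda^3=L$,
\[
g(s,S,x)\ge\frac1{132\lambda}\min\Big\{\eta f,\frac{\eta f^2}{82H}\Big\}\ge\frac{\gamma}{132}\min\Big\{\frac1{64L^{5/3}},\frac1{82\cdot64^2H}\Big\}\ge\frac{\kappa\gamma}H.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:audit}
Condition on $S_0$, $Y_{S_0}$ and $j$, and suppose that $\delta(U)\le H$. With probability at least $1-2e^{-H/3}$ over $S$ and $Y_{U\setminus S}$, both of the following hold.
\begin{enumerate}
\item[(a)] The nominee $s_{\theta^*}$ passes the audit.
\item[(b)] For every nominee that passes, the true marking probabilities on $S$ are admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nominee $s$ and a model $\theta'$. Write $B=B(s,\theta')$ and $r_i=r_i(F_i)$; both are determined by the conditioning. The number $N$ of boxes in $B\setminus S$ that fire is a sum of independent indicators, with mean $r(B)/2$. Hence $\E[2^N]\le e^{r(B)/2}$ and $\E[2^{-N}]\le e^{-r(B)/4}$. By Markov's inequality,
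\begin{equation}\label{eq:conc}
r(B)/4-2H\le N\le r(B)+2H
\end{equation}
except with probability $2e^{-H}$. There are at most $e^{2H/3}$ pairs $(s,\theta')$. Assume that~\eqref{eq:conc} holds for all of them.

For $s=s_{\theta^*}$ we have $r_i\le2\rho_i+\delta_i$ by~\eqref{eq:cover}. So $N\le2\rho(B)+3H$ for every $\theta'$, which proves (a).

Now let $s$ be any nominee that passes, and take $B=B(s,\theta^*)$. The audit and~\eqref{eq:conc} give $r(B)\le8\rho(B)+20H$. For $i\in B$, \eqref{eq:cover} gives $r_i\ge16\rho_i$. Together these imply $r(B)\le40H$. For $i\notin B$, \eqref{eq:cover} gives $r_i\le32\lambda\rho_i+\delta_i$. The marking probability $m_i$ lies between $\rho_i$ and $\rho_i+r_i$. Therefore
\[
\sum_{i\in S}(m_i-33\lambda\rho_i)_+\le r(B)+\delta(U)\le41H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a monotone $\pi$ and a value $x$, and let $G=G_\pi(x)\le n$. The first branch of the policy ensures $G_{\Screen}(x)\ge1/2$, so we may assume that $G\ge H$. Let $\gamma$ be the power of $2$ in $(G/8,G/4]$. With probability $1/(2L+2)$ the policy takes the second branch and draws $j=\log_2\gamma$. Condition on this.

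The number $G$ is a sum of $n$ terms in $[0,1]$, and $U$ keeps each term with probability $1/2$. By Chebyshev's inequality, the terms in $U$ sum to at least $G/4\ge\gamma$ with probability at least $1-4/H$. By Lemma~\ref{lem:cover} and Markov's inequality, $\delta(U)\le H$ with probability $1-o(1)$.

Suppose that both events occur. Lemma~\ref{lem:exists} applies to $\theta^*$, so $x$ belongs to the ray in Step 2 for some screen with model $\theta^*$. It therefore belongs to the largest such ray, which is that of $s_{\theta^*}$. Hence, with probability at least $1/2-o(1)$, we have $g(s_{\theta^*},S,x)\ge\tau$ and both conclusions of Lemma~\ref{lem:audit} hold. In this event, the screen $s$ chosen in Step 4 also has $g(s,S,x)\ge\tau$, and its true marking probabilities are admissible.

The choice of $s$ uses no observation from $S$, so setting $X_i=x$ for a box $i\in S$ does not affect it. Given everything that determines $s$ and $S$, the boxes of $S$ are marked independently, with their true marking probabilities. In the event above, they therefore contribute at least $g(s,S,x)\ge\tau$ to the response at $x$. The event has probability at least $1/3$, so
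\[
G_{\Screen}(x)\ge\frac1{2L+2}\cdot\frac13\cdot\frac{\kappa G}{8H}=\Omega\!\left(\frac{\log\log n}{\log^3n}\right)G_\pi(x).\qedhere
\]
\end{proof}

\section{An offset policy for log-concave noise}\label{sec:offset}

We return to single choice. With additive log-concave noise there is no need to learn the false-alarm rates. Taking the largest $Y_i-t_i$ raises all thresholds by a common amount, and we show that this amount is either harmless or is itself a lower bound on the reward.

\begin{theorem}\label{thm:offset}
Let $n\ge9$ and $Y_i=X_i+\epsilon_i$, where each $\epsilon_i$ has a log-concave density. There are offsets $t_1,\dots,t_n$, depending only on these densities, such that the policy $\Offset$, which picks a box maximizing $Y_i-t_i$, satisfies
\[
R_{\Offset}(\D)\ge\frac{R_{\Opt}(\D)}{640(L+3)}\qquad\text{for every }\D.
\]
\end{theorem}

The function $Q_i(t)=\Pr[\epsilon_i>t]$ is continuous and log-concave~\cite{bb}. For $a\in(0,1)$ let $\beta_i(a,x)=Q_i(Q_i^{-1}(a)-x)$. This is the probability that a reward $x$ clears the threshold that a reward $0$ clears with probability $a$. It is non-decreasing in both arguments. By log-concavity, $Q_i(t-x)/Q_i(t)$ is non-decreasing in $t$ for $x\ge0$, wherever it is defined. So $\beta_i(a,x)/a$ is non-increasing in $a$, and every ray $T$ has
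\begin{equation}\label{eq:star}
P_i(T\mid x)\le\beta_i(a,x)\max\{1,P_i(T\mid0)/a\}.
\end{equation}

Our offsets are as follows. Call $a\in\R^n$ a \emph{budget} if its entries are positive multiples of $1/(4n)$ with sum at most $1/2$. Let $\Psi_a(x)=\sum_i\beta_i(a_i,x)$, which lies in $[1/4,n]$ for $x\ge0$. For $j=-2,\dots,L$, let $a^j$ be a budget for which the ray $\{x\ge0:\Psi_{a^j}(x)\ge2^j\}$ is largest. Set
\[
\bar a=\frac1{4(L+3)}\sum_{j=-2}^La^j,\qquad t_i=Q_i^{-1}(\bar a_i),\qquad\Psi(x)=\sum_iQ_i(t_i-x).
\]
Note that $\Psi(0)\le1/8$ and $\bar a_i\ge1/(16n)$.

\begin{lemma}\label{lem:envelope}
For every $\D$, every monotone $\pi$ and every $x\ge0$, we have $\Psi(x)\ge G_\pi(x)/(40(L+3))$.
\end{lemma}

\begin{proof}
Take the rays $T_i$ of Lemma~\ref{lem:mono}, and let $a_i'=\E[P_i(T_i\mid0)]$. Since $G_\pi$ is non-decreasing and integrates to $1$, we have $\sum_ia_i'=G_\pi(0)\le1$. Round each $a_i'/4$ up to a positive multiple of $1/(4n)$. The result is a budget $a$, and~\eqref{eq:star} gives $G_\pi(x)\le\sum_i\beta_i(a_i,x)(1+a_i'/a_i)\le5\Psi_a(x)$.

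For $j=\lfloor\log_2\Psi_a(x)\rfloor$, the choice of $a^j$ gives $\Psi_{a^j}(x)\ge2^j\ge G_\pi(x)/10$. Finally, $\bar a\ge a^j/(4(L+3))$, so the monotonicity of $\beta_i(a,x)$ and of $\beta_i(a,x)/a$ gives $\Psi(x)\ge\Psi_{a^j}(x)/(4(L+3))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
Fix a monotone $\pi$ and let $V=R_\pi(\D)$. Let $X\sim\D$, and let $\Delta\ge0$ be the smallest number with $\E[\Psi(X-\Delta)]\le1/2$. This expectation is the expected number of boxes with $Y_i-t_i>\Delta$. If exactly one box has this property, $\Offset$ picks it. By independence,
\begin{equation}\label{eq:offset}
R_{\Offset}(\D)\ge\tfrac12\,\E[X\,\Psi(X-\Delta)].
\end{equation}

Suppose first that $\Delta>V/(2L)$. By continuity $\E[\Psi(X-\Delta)]=1/2$, and outcomes with $X\le\Delta$ contribute at most $\Psi(0)\le1/8$ to this. So~\eqref{eq:offset} gives $R_{\Offset}(\D)\ge3\Delta/16\ge3V/(32L)$.

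Otherwise, every $x\ge V/2$ has $x-\Delta\ge(1-1/L)x$. By log-concavity,
\[
Q_i(t_i-x+\Delta)\ge Q_i(t_i-x)^{1-1/L}\,\bar a_i^{1/L}\ge Q_i(t_i-x)/4.
\]
Values below $V/2$ contribute at most $V/2$ to $V=\E[X\,G_\pi(X)]$. So~\eqref{eq:offset} and Lemma~\ref{lem:envelope} give
\[
R_{\Offset}(\D)\ge\frac{\E[X\,G_\pi(X)\,\one[X\ge V/2]]}{320(L+3)}\ge\frac V{640(L+3)}.
\]
Taking the supremum over $\pi$ and using Lemma~\ref{lem:mono} completes the proof.
\end{proof}

\appendix

\section{Proofs missing from Section~\ref{sec:tech}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Take non-decreasing versions of the posterior means, and let $z_i=\min\{\E[X_i\mid Y_i],C\}$ for a constant $C$. Let $w(z)$ maximize $\langle w,z\rangle$ over $W$, with a fixed tie-breaking rule. Suppose that $z'$ differs from $z$ only in that $z_i'>z_i$. Adding the optimality conditions for $z$ and $z'$ gives $(w_i(z')-w_i(z))(z_i'-z_i)\ge0$. So the policy that outputs $w(z)$ is monotone. Its reward is at least $\E[\max_w\langle w,z\rangle]$, which tends to $R_{\Opt}(\D)$ as $C\to\infty$ by monotone convergence.

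For a monotone $\pi$, let $\omega$ be uniform on $(0,1)$ and independent of everything else, and set $T_i=\{y:w_i^\pi(y,Y_{-i})>b_i\omega\}$. This is a ray, and $b_i\Pr[Y_i\in T_i\mid Y]=w_i^\pi(Y)$. The formula for $G_\pi$ follows because $T_i$ is independent of $(X_i,Y_i)$. The curve is non-decreasing by Definition~\ref{def:mono}(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
In~\eqref{eq:response}, the value $v$ contributes $pv\,G_A(v)$. The other values contribute between $0$ and $\xi$, because $\int G_A\,d\D=1$. Rewards drawn from $\D$ and from $\D^0$ can be coupled so that they all agree with probability at least $1-np$. Each of the $n$ terms of $G_A(v)$ is therefore within $np$ of the corresponding term of $G_A^0(v)$, and $n^2p=n^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
If $|Z|\le M$, then $\frac1M\sum_{i\in Z}e_i$ is a convex combination of $0$ and the $e_i$, so it lies in $\K$. It meets the cap on every coordinate of $Z$, and so every maximizer does too.

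For the second claim, let $u=u^M(Z)$, and let $u^*\in\K$ have $u^*(Z')=\rank(Z')$. Let $u'$ be the coordinatewise maximum of $(1-1/M)u$ and $u^*/M$. It respects the cap. It lies in $\K$ because it is dominated by $(1-1/M)u+u^*/M$. By the optimality of $u$,
\[
u(Z')+u(Z\setminus Z')\ge u'(Z)\ge\frac{\rank(Z')}M+\Big(1-\frac1M\Big)u(Z\setminus Z').
\]
Rearranging, and using $u(Z\setminus Z')\le|Z\setminus Z'|/M$, gives the claim.
\end{proof}

\end{document}
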